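\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mat}[1]{\mathbf{#1}}

\title{Where the Belief Chain Stops in Dynamic Games with a Static Hidden State and Partially Observed Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study dynamic games in which players receive conditionally independent private signals about a static hidden state, and each action is observed by a fixed set of players, its audience. Heydaribeni and Anastasopoulos showed that with public actions, first-order beliefs and the public history determine the whole chain of beliefs on beliefs. They asked for which models the chain stops after a given number of steps. We answer this question for every pattern of audiences. For finite games whose signals never rule out a state, the chain stops at an order that is uniform over games and strategies if and only if any two audiences are nested or disjoint. The exact order is $1$ if the tree of audiences has depth one, and $d+1$ if it has depth $d\ge2$. Linear Quadratic Gaussian (LQG) games obey a strictly weaker criterion: whenever two audiences overlap without being nested, nobody in the overlap may be observed from outside it. Under this condition, every linear equilibrium that satisfies a uniqueness property of continuation play is generated by Kalman filters whose dimension does not depend on the horizon. If the condition fails, there are games of fixed dimension in which the unique linear equilibrium play needs a continuously updated memory of dimension linear in the horizon. In a time-invariant two-player example with public actions, any nonzero, imperfect correlation between the signal noises has the same effect.
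\end{abstract}

\section{Introduction}

A player in a dynamic game with asymmetric information accumulates a growing history, and equilibria can usually be computed only after this history is replaced by a summary with a fixed domain. The natural summary is her belief about the hidden state. But if her opponents act on such beliefs, she also needs a belief about their beliefs, they need a belief about that, and so on. This chain is the hierarchy of Mertens and Zamir~\cite{MZ}. In dynamic models it is known as the problem of forecasting the forecasts of others~\cite{Town}. One would like to tell from the information structure alone whether the chain stops.

Heydaribeni and Anastasopoulos~\cite{HA} found a model with dependent types in which it does. The state is static, private signals are independent given the state, and all actions are public. Second-order beliefs are then public functions of first-order beliefs. They close their paper by asking for which models the chain stops at this step, or at any other given step.

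In this paper we keep the static state and the conditionally independent signals, and we let the observation of actions be arbitrary. Each component of a player's action is seen by a fixed \emph{audience}, and each player also has a component that only she sees. This covers public actions, hidden actions, social networks, and organizations with internal communication.

Our first contribution is the exact order at which the chain stops, in the worst case over strategies and over finite games whose signals never rule out a state (Theorem~\ref{thm:order}). The order is finite if and only if the audiences are \emph{laminar}, that is, any two are nested or disjoint. The audiences then form a tree. The order is $1$ for depth one and $d+1$ for depth $d\ge2$, whatever the horizon and the number of players. The lower bounds occur in equilibrium. For laminar audiences we also give summaries with fixed domains, and a backward recursion whose solutions are perfect Bayesian equilibria (PBE).

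Our second contribution is the corresponding classification for LQG games (Theorem~\ref{thm:lqg}), where the answer is different. Audiences may overlap without being nested, provided that no player in the overlap is observed from outside it. We call such structures \emph{sealed}. On a sealed structure, for arbitrary quadratic rewards, every \emph{determinate} linear equilibrium is generated by a bounded number of Kalman estimates. Determinacy holds, for example, when linear equilibrium play is unique in each continuation game. On every other structure there are games of fixed dimension and horizon $T$ in which a player needs $\lfloor (T-1)/2\rfloor$ continuously updated real numbers to produce the unique linear equilibrium play.

Our third contribution shows that conditional independence cannot be relaxed (Theorem~\ref{thm:corr}). In a time-invariant game of learning between two players with public actions, the same lower bound holds for every noise correlation $\rho$ with $0<|\rho|<1$.

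\subsection{Literature Review}

Most structural results give sufficient conditions. For teams these include partial nestedness~\cite{HC} and partial history sharing~\cite{NMT}. Nayyar and Lessard~\cite{NL} treat LQG teams on multitrees, under sparsity conditions on costs and noise. Each of their controllers keeps her own estimate and those of her ancestors. Our Gaussian summaries have a similar form, although our structures need not be partially nested and our players may signal.

For games with independent types and public actions, sequential decompositions were developed in~\cite{OTT,VSA}. The closest work is~\cite{HA}, from which we take the idea of conditioning public beliefs on the state. Our Theorem~\ref{thm:pbe} applies that idea at every level of a tree. Games among teams are studied in~\cite{Tang}, where it is also shown that belief-based equilibria may fail to exist. Cisternas and Kolb~\cite{CK} obtain states that involve beliefs up to second order in a two-player signaling game.

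Failures of finite dimensionality are known in particular stationary models with a moving state~\cite{WR,MR,HT}. Huo and Takayama~\cite{HT} also prove a finite-state representation for exogenous ARMA signals. Babichenko~\cite{Bab} treats LQG games with endogenous signals through a state that consists of beliefs about the whole path of shocks. We are not aware of an earlier necessary and sufficient condition on the observation of actions for either of our two questions, or of a formula for the order. A classification in a similar spirit is that of Finkbeiner and Schewe~\cite{FS}, for decidability of distributed synthesis.

Our proofs borrow three tools. Lemma~\ref{lm:factor} uses arc reversal~\cite{Sha}. The independence relations that it yields are those of the lattice models of~\cite{AP}. The example with crossing audiences in Appendix~\ref{app:order} is modeled on the electronic mail game~\cite{Rub}.

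Section~\ref{sec:model} gives the model and Section~\ref{sec:sol} the solution concept. Finite games are treated in Section~\ref{sec:finite} and LQG games in Section~\ref{sec:lqg}. Section~\ref{sec:ex} contains the example and Section~\ref{sec:con} concludes. The longer proofs are in the Appendices.

\subsection{Notation}

We write $x_{s:t}=(x_s,\dots,x_t)$, $-i$ for the players other than $i$, and $u\wedge r=\min(u,r)$. Matrices are bold, $^\top$ is transposition and $\|\cdot\|$ is the operator norm. For finitely valued random variables, $U\equiv U'$ means that each is a function of the other. Identities between random variables hold almost surely. A vector $u$ is \emph{cyclic} for an operator $L$ if $u,Lu,L^2u,\dots$ span the space.

\section{Model}\label{sec:model}

The players are $\cN=\{1,\dots,N\}$, with $N\ge2$. An \emph{observation structure} is a finite set of \emph{channels}. Each channel has an owner and an audience, which is a set of players containing the owner. Every player $i$ owns a \emph{private channel}, with audience $\{i\}$. A game need not use every channel. Let $\cG$ be the family of audiences, among which we always count $\cN$.

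A game on this structure has a horizon $T$ and a static hidden state $V$. At time $t$ each player $i$ receives a private signal $X^i_t$. The players then simultaneously choose one action on each channel they own, and $A^i_t$ collects the actions of $i$. Each action is seen by the audience of its channel at time $t+1$. Let $A^{[i]}_t$ denote the time-$t$ actions that $i$ sees. Given $V$ and the past, the signals are independent, with
\[
X^i_t\sim Q^i_t(\cdot\,|\,V,A^{[i]}_{t-1}).
\]
The new observation of player $i$ at time $t$ is $O^i_t=(X^i_t,A^{[i]}_{t-1})$, and her history is $H^i_t=O^i_{1:t}$. The \emph{physical state} is $W_t=(V,X_t,A_{t-1})$. Player $i$ maximizes the expected sum of rewards $r^i_t(W_t,A_t)$, which she does not observe during play.

For $G\in\cG$, let $Y^G_t$ consist of the time-$(t-1)$ actions whose audience is exactly $G$, together with $X^i_t$ if $G=\{i\}$. The \emph{common history} of a nonempty set $S$ of players is
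\[
H^S_t=(Y^G_{1:t})_{G\in\cG,\ G\supseteq S}.
\]
Thus $H^{\{i\}}_t=H^i_t$, and $H^\cN_t$ is the public history.

\begin{definition}
Two audiences \emph{cross} if they intersect and neither contains the other. The structure is \emph{laminar} if no two audiences cross. It is \emph{sealed} if, whenever $G$ and $G'$ cross, every channel owned by a member of $G\cap G'$ has its audience inside $G\cap G'$.
\end{definition}

Laminar structures are sealed. In a laminar structure, $\cG$ is a tree under inclusion, with root $\cN$ and the singletons as leaves. Its \emph{depth} $d$ is the largest length of a chain $\cN=G_0\supsetneq\dots\supsetneq G_d$ of audiences. We write $K^+$ for the parent of $K$. The \emph{branches} of player $i$ are
\[
\cB(i)=\{K\in\cG:\ i\notin K,\ i\in K^+\},
\]
and they partition $\cN\setminus\{i\}$. The \emph{interior history} of $K$ is $I^K_t=(Y^G_{1:t})_{G\subseteq K}$.

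The public actions of~\cite{HA} give $d=1$, and disjoint teams with internal channels give $d=2$. In a \emph{network}, each player has one channel besides her private one. If observation in a network is transitive, the structure is sealed. It need not be laminar: let player 3 watch players 1 and 2, with no other observation. A structure is \emph{strongly connected} if information can pass from any player to any other through a sequence of channels. Such a structure is sealed only if it is laminar. Among connected undirected networks, only the complete one is sealed.

\section{Solution Concept}\label{sec:sol}

A strategy maps histories to distributions over actions. We call a game \emph{finite} if all state, signal and action sets are finite, the prior has full support, and the support of $Q^i_t(\cdot|v,a)$ does not depend on $v$. For finite games we use PBE in the sense of~\cite{HA}. Each player holds a belief about the state and the full history. She updates it by Bayes' rule whenever her new observation has positive probability given her own action, on or off the equilibrium path. Her strategy is optimal after each of her histories.

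Fix a finite game, a strategy profile and a time $t$. The belief chain of player $i$ is
\[
b^i_1=\P(V\in\cdot\,|\,H^i_t),\qquad b^i_{k+1}=\P\big((V,b^{-i}_k)\in\cdot\,|\,H^i_t\big).
\]
Put $b_k=(b^i_k)_{i\in\cN}$. By induction $b^i_{k+1}$ determines $b^i_k$, so it is equivalent to the conditional law of $(V,b_k)$ given $H^i_t$.

\begin{definition}
The chain \emph{stops at order $k$} if $b^i_{k+1}$ is a function of $(b^i_k,H^\cN_t)$ for every $i$. The \emph{order} $\kappa$ of an observation structure is the least $k\ge1$ at which the chain stops for all finite games, profiles and times. If there is no such $k$, then $\kappa=\infty$.
\end{definition}

If the chain stops at $k$, then $b^i_{k+2}$ is the image of $b^i_{k+1}$ under a public map, so it also stops at all larger orders. What is called stopping at the second step in~\cite{HA} is order $1$ here.

\section{Structured PBE}\label{sec:finite}

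All our positive results rest on the following factorization, which holds both for finite games and for the Gaussian games of Section~\ref{sec:lqg}.

\begin{lemma}\label{lm:factor}
On a sealed structure, for every strategy profile and every $t$,
\begin{equation}\label{eq:factor}
\P(dy_{1:t}\,|\,v)=\prod_{G\in\cG}\P\big(dy^G_{1:t}\,\big|\,v,(y^K_{1:t})_{K\supsetneq G}\big).
\end{equation}
Consequently:

(a) for nonempty $S,S'\subseteq\cN$, the histories $H^S_t$ and $H^{S'}_t$ are independent given $(V,H^{S\cup S'}_t)$;

(b) if the structure is laminar, then given $(V,H^i_t)$ the interior histories $I^K_t$, $K\in\cB(i)$, are independent, with laws $\P(I^K_t\in\cdot\,|\,V,H^{K^+}_t)$.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:factor}.\end{IEEEproof}

\subsection{The Order of the Belief Chain}

\begin{theorem}\label{thm:order}
The order of an observation structure is
\[
\kappa=\begin{cases}
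1&\text{if it is laminar of depth }1,\\
d+1&\text{if it is laminar of depth }d\ge2,\\
\infty&\text{if it is not laminar.}
\end{cases}
\]
\end{theorem}

The order is defined over all profiles, but nothing is gained by restricting attention to equilibria.

\begin{corollary}\label{cor:eq}
For every integer $k$ with $1\le k<\kappa$ there is a finite game on the structure in which, in every Nash equilibrium, the last action of some player is not a function of her $k$th-order belief and the public history.
\end{corollary}
\begin{IEEEproof}For both statements see Appendix~\ref{app:order}.\end{IEEEproof}

\subsection{Belief Update}

Let the structure be laminar and the game finite. Starting from the leaves, we attach a local state to each audience:
\[
Z^{\{i\}}_t=(Y^{\{i\}}_t,\xi^i_t),\qquad Z^G_t=\big(Y^G_t,(\pi^K_t)_{K^+=G}\big)\quad\text{for }|G|\ge2.
\]
Write $Z^{\downarrow K}=(Z^G)_{G\subseteq K}$ and $Z^{\uparrow K}=(Z^G)_{G\supseteq K}$. Here $\xi^i_t$ is a belief on $V$ with full support. For each $v$, $\pi^K_t(\cdot|v)$ is a distribution of $Z^{\downarrow K}_t$ whose support is finite and does not depend on $v$. It describes how the group $K$ looks to its parent if the state is $v$. Initially $\xi^i_1$ is the posterior given $X^i_1$, and $\pi^K_1(\cdot|v)$ is the law of $Z^{\downarrow K}_1$ given $V=v$.

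The \emph{summary} of player $i$ is $Z^{\uparrow i}_t=(Z^G_t)_{G\ni i}$. Its domain does not grow with time. A \emph{prescription} $\gamma$ gives each player a distribution over actions as a function of the non-root part of her summary. A \emph{structured profile} uses the prescription $\gamma=\theta_t(Z^\cN_t)$ at time $t$.

Given $\gamma$, the local states are updated from the leaves upward. For $K\ne\cN$, the \emph{output} of $K$ consists of the actions of its members on channels whose audience is not inside $K$. From $z^{\uparrow K^+}_t$ and the time-$t$ actions seen by all of $K^+$, which include the realized output $\bar a^K$, we compute $\pi^K_{t+1}(\cdot|v)$ as follows.
\begin{enumerate}
\item Draw $z^{\downarrow K}_t$ from $\pi^K_t(\cdot|v)$, and draw the actions of the members of $K$ from $\gamma$. Let $\Lambda^K(\cdot|v)$ be the law of the output. Its support does not depend on $v$.
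\item Condition the draw on the output being $\bar a^K$. If this event has probability zero, overwrite the drawn output by $\bar a^K$ instead, and use the value $\Lambda^K(\bar a^K|v)=1$ in~\eqref{eq:xi}.
\item Draw the next signals of the members of $K$, and update the local states of all $G\subseteq K$. The law of the result is $\pi^K_{t+1}(\cdot|v)$.
\end{enumerate}
At a leaf the update is
\begin{equation}\label{eq:xi}
\xi^i_{t+1}(v)\ \propto\ \xi^i_t(v)\,Q^i_{t+1}(x^i_{t+1}|v,a^{[i]}_t)\prod_{K\in\cB(i)}\Lambda^K(\bar a^K|v).
\end{equation}
Since~\eqref{eq:xi} does not use step 3, the definition is not circular. It preserves the support conditions, and it gives maps $Z^{\uparrow i}_{t+1}=F^i_t(Z^{\uparrow i}_t,\gamma,O^i_{t+1})$.

\subsection{Equilibrium Strategies}

\begin{theorem}\label{thm:pbe}
Consider a finite game on a laminar structure, and put $J^i_{T+1}=0$. Suppose that for all $t$, all $i$ and all summaries $z$ of player $i$, the prescription $\gamma=\theta_t(z^\cN)$ lets her use only actions that attain
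\begin{equation}\label{eq:fp}
J^i_t(z)=\max_{a^i}\ \E\big[r^i_t(W_t,A_t)+J^i_{t+1}\big(F^i_t(z,\gamma,O^i_{t+1})\big)\,\big|\,z,a^i\big].
\end{equation}
The expectation draws $V$ from $\xi^i$, the states of the branches $K\in\cB(i)$ independently from $\pi^K(\cdot|V)$, the other players' actions from $\gamma$, and her next signal from $Q^i_{t+1}$. Then the structured profile $\theta$ is part of a PBE.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:pbe}.\end{IEEEproof}

As in~\cite{HA}, this is one fixed point problem in $\gamma$ for each time and each public state. We do not claim that it always has a solution.

\subsection{Discussion}

Given $V$, a player's view of a branch depends only on information that she shares with that branch. Each further order of beliefs therefore reveals the conditional beliefs one level higher in the tree. After $d$ orders, the players' beliefs jointly reveal everything below the root. One more order lets each player read off her own part, including how her own groups look to the others. This last step is unnecessary when $d=1$, which is why no structure has order $2$.

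When two audiences cross, a player in the overlap can be informed or not according to a relation between two variables. Each variable is known on only one side. The two sides then refine their beliefs about each other for arbitrarily many rounds.

\section{LQG Model}\label{sec:lqg}

Now let $V$ be a centered Gaussian vector and let $X^i_t=\mat C^i_tV+e^i_t$. The noises $e^i_t$ are centered Gaussian vectors, possibly degenerate, independent of each other and of $V$. Actions are real vectors, and each $r^i_t$ is an arbitrary quadratic form in $(W_t,A_t)$. Let $n$ be the largest dimension of $W_t$. A strategy is \emph{linear} if each action is a linear function of the player's entire history. A \emph{linear equilibrium} is a linear profile from which no player gains by any deviation with square-integrable actions. Our statements concern the play of such equilibria, so they also apply to linear PBE.

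\subsection{Equilibrium Beliefs}

Put $\hat W^S_t=\E[W_t|H^S_t]$ and $\hat V^S_t=\E[V|H^S_t]$. The summary of player $i$ is $\hat W^{\uparrow i}_t=(\hat W^S_t)_{S\ni i}$.

\begin{lemma}\label{lm:proj}
Fix a sealed structure, a linear profile and a time $t$. For nonempty $S,S'\subseteq\cN$ and $K=S\cup S'$, there is a deterministic matrix $\mat B$ such that
\begin{equation}\label{eq:proj}
\E[\hat W^{S'}_t|H^S_t]=\hat W^K_t+\mat B(\hat V^S_t-\hat V^K_t).
\end{equation}
\end{lemma}
\begin{IEEEproof}
By Lemma~\ref{lm:factor}(a) and Gaussian regression,
\[
\E[\hat W^{S'}_t|V,H^S_t]=\E[\hat W^{S'}_t|V,H^K_t]=\hat W^K_t+\mat B(V-\hat V^K_t).
\]
Now condition on $H^S_t$, which contains $H^K_t$.
\end{IEEEproof}

Hence every iterated expectation of $W_t$ held by player $i$ is a linear function of her summary.

\subsection{Linear Structured Equilibria}

Under a given profile, player $i$ \emph{can play with memory $m$} if there are continuous maps $f_t,g_t$ such that
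\[
M_0=0,\qquad M_t=f_t(M_{t-1},O^i_t)\in\R^m,\qquad A^i_t=g_t(M_t)
\]
almost surely for all $t$. The maps may be nonlinear. Continuity prevents a whole history from being encoded in the digits of one number.

No memory bound can hold for all linear equilibria, since with zero rewards every profile is one. We exclude such degeneracy as follows. The \emph{continuation game at $t$} of a profile is the game in which the actions before $t$ are generated by that profile, and the players choose their strategies from $t$ on.

\begin{definition}
A linear equilibrium is \emph{determinate} if the following holds for every $t$. Whenever a linear equilibrium of its continuation game at $t$ gives $(W_s,A_s)_{s\ge t}$ the same distribution as the original, the two plays are equal almost surely.
\end{definition}

This allows multiple equilibria. It only forbids a different one that has exactly the same law. One class in which determinate equilibria always exist is that of \emph{tracking games}, where
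\[
r^i_t=-|A^i_t-\Theta^i_t|^2,\qquad \Theta^i_t=\mat B^i_tW_t+\sum_{j\ne i}\mat D^{ij}_tA^j_t,\qquad \sum_{j\ne i}\|\mat D^{ij}_t\|<1.
\]
We call $\Theta^i_t$ the \emph{target}. The class includes Gaussian social learning and repeated beauty contests.

\begin{lemma}\label{lm:track}
A tracking game has a linear equilibrium. Its play is unique and satisfies $A^i_t=\E[\Theta^i_t|H^i_t]$. The same holds in the continuation games of any linear profile, so the equilibrium is determinate. This remains true if the noises are correlated across players.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:track}.\end{IEEEproof}

\begin{theorem}\label{thm:lqg}
(a) Suppose the structure is sealed. In every determinate linear equilibrium of every LQG game, $A^i_t$ is a linear function of $\hat W^{\uparrow i}_t$, and $\hat W^{\uparrow i}_{t+1}$ is a linear function of $(\hat W^{\uparrow i}_t,O^i_{t+1})$. Hence every player can play with memory $2^{N-1}n$, for any horizon. If the structure is laminar of depth $d$, memory $(d+1)n$ suffices.

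(b) Suppose the structure is not sealed. For every $T$ there is a tracking game of horizon $T$, with scalar $V$, scalar actions on each channel and signals of dimension at most three, whose unique linear equilibrium play requires some player to have memory at least $\lfloor (T-1)/2\rfloor$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:lqg}.\end{IEEEproof}

Part (a) does not assume that strategies are structured. They may depend on the entire history, and their structure is a conclusion. The two classifications differ exactly on the sealed structures that are not laminar. There, linear Gaussian models close after finitely many estimates, although general beliefs close at no finite order.

\section{Example}\label{sec:ex}

The games in Theorem~\ref{thm:lqg}(b) have time-varying coefficients and couple the players through hidden actions. The following game has neither feature. There are two players with public scalar actions, and $V$ is standard normal. In each period player $i$ privately sees $X^i_t=V+e^i_t$ and a taste shock $\zeta^i_t$, and earns
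\[
-(A^i_t-V-\zeta^i_t)^2.
\]
The variables $V,e^i_t,\zeta^i_t$ are jointly Gaussian and standard normal. They are independent, except that $e^1_t$ and $e^2_t$ have correlation $\rho$. By Lemma~\ref{lm:track}, the linear equilibrium play is $A^i_t=\E[V|H^i_t]+\zeta^i_t$. For $\rho=0$, Theorem~\ref{thm:lqg}(a) gives bounded memory.

\begin{theorem}\label{thm:corr}
For every $\rho$ with $0<|\rho|<1$ and every $T$, each player needs memory at least $\lfloor (T-1)/2\rfloor$ in the linear equilibrium of this game.
\end{theorem}

Crossing audiences can create such a correlation from independent signals.

\begin{corollary}\label{cor:net}
On every strongly connected structure that is not laminar, there is a tracking game with periodic coefficients independent of $T$, with all $\mat D^{ij}_t=\mat 0$ and with unused private channels, whose linear equilibrium requires memory $\Omega(T)$.
\end{corollary}
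\begin{IEEEproof}For both statements see Appendix~\ref{app:corr}.\end{IEEEproof}

\section{Conclusion}\label{sec:con}

For a static state, conditionally independent signals and fixed audiences, we determined when the belief chain of finite games stops and at which order. We also determined when determinate linear equilibria of LQG games have bounded memory. The first property is equivalent to the structure being laminar, and the second to its being sealed.

Both classifications concern exact representations in the worst case over games. A particular game on another structure may still be simple. It remains open how much memory approximate equilibria need on such structures.

\appendices

\section{Proof of Lemma~\ref{lm:factor}}\label{app:factor}

List the signals and actions one at a time in chronological order, with the actions of a period listed channel by channel. The \emph{record} of $G$ consists of the variables listed so far that belong to some $Y^G_s$. We show by induction that, given $V$, the law of the records is a product of kernels, one for each $G$. The kernel of $G$ generates its record from $V$ and the records of strictly larger audiences. This is trivial for empty records.

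Suppose the next variable is a signal of player $p$. Its conditional law depends only on $V$ and the records of audiences containing $p$. We absorb it into the kernel of $\{p\}$.

Suppose it is an action $a$ of player $p$ on a channel with audience $G$. Its conditional law depends only on the records of audiences containing $p$. No such audience $K$ crosses $G$, because $p\in K\cap G$ would own a channel whose audience is not inside $K\cap G$. For the same reason, no two such audiences strictly inside $G$ cross each other. So the audiences containing $p$ are those containing $G$, together with a possibly empty chain $K_1\subsetneq\dots\subsetneq K_m\subsetneq G$.

Every audience containing some $K_r$ contains $p$. The product of the kernels of $K_1,\dots,K_m$ and the kernel of $a$ is therefore a joint law of these $m$ records and $a$, conditional on $V$ and the records of the audiences containing $G$. Disintegrate this law in the order $a,K_m,\dots,K_1$. Absorb the first factor into the kernel of $G$, whose record now includes $a$. The remaining factors are admissible new kernels for $K_m,\dots,K_1$. All other kernels are unchanged, and the induction is complete.

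Call a family of audiences upward closed if it contains every audience that includes one of its members. Integrating out the other records, smallest audiences first, shows that the law of such a family is the product of its own kernels. This identifies the kernels with the conditional laws in~\eqref{eq:factor}.

For (a), apply this to the union of the families $\{G\supseteq S\}$ and $\{G\supseteq S'\}$. Their intersection is $\{G\supseteq S\cup S'\}$, and each kernel involves records from only one of the two families. For (b), the kernels of the audiences inside a branch $K$ involve only $V$, $I^K_t$ and $H^{K^+}_t$, and the last of these is part of $H^i_t$.

\section{Proof of Theorem~\ref{thm:order} and Corollary~\ref{cor:eq}}\label{app:order}

\subsection{Upper Bound for Laminar Structures}

Fix the game, the profile and the time, and drop the time index. A history of positive probability has positive probability under every $v$, so $b^i_1(v)>0$ for all $v$. From the leaves upward, define
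\[
\tau^{\{i\}}=b^i_1,\qquad \lambda^K=\big(\P(\tau^K\in\cdot\,|\,V=v,H^{K^+})\big)_v,\qquad \tau^G=(\tau^K,\lambda^K)_{K^+=G}.
\]
Then $\tau^K$ is a function of $(I^K,H^{K^+})$. By Lemma~\ref{lm:factor}(b), the law of $\big(V,(\tau^K)_{K\in\cB(i)}\big)$ given $H^i$ is
\begin{equation}\label{eq:type}
b^i_1(v)\prod_{K\in\cB(i)}\lambda^K(\tau^K|v).
\end{equation}

Put $\sigma^i=\big(b^i_1,(\lambda^K)_{K:\,i\in K^+}\big)$, which is a function of $H^i$. The tuples $(\sigma^j)_{j\in\cN}$ and $\big(\sigma^i,(\tau^K)_{K\in\cB(i)}\big)$ both list exactly all the $b^j_1$ and all the $\lambda^K$. By~\eqref{eq:type}, the law of $(V,\sigma^{-i})$ given $H^i$ is thus a function of $\sigma^i$. Induction on $k$ shows that every $b^i_k$ is a function of $\sigma^i$. If $d=1$, all $\lambda^K$ are public, and so $\kappa=1$.

For general $d$, let $h(G)$ be the length of the longest path from $G$ down to a leaf. We claim that $\tau^G$ is a function of $b_{h(G)+1}$. This is clear for leaves. Let $K$ be a child of $G$. By induction $\tau^K$ is a function of $b_{h(G)}$. Choose $j\in G\setminus K$, so that $K\in\cB(j)$. Then $b^j_{h(G)+1}$ determines the law of $(V,\tau^K)$ given $H^j$, which is $b^j_1(v)\lambda^K(\cdot|v)$. Since $b^j_1(v)>0$, it determines $\lambda^K$. This proves the claim.

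Now $\sigma^i$ consists of the $\lambda^K$ with $K^+=\cN$, which are public, and of components of $\tau^G$, where $G$ is the child of the root that contains $i$. Since $h(G)\le d-1$, we have $\sigma^i=f(H^\cN,b_d)$ for some $f$. The belief $b^i_{d+1}$ gives the law of $b_d$ given $H^i$, and under this law $f(H^\cN,\cdot)$ is the constant $\sigma^i$. So $(b^i_{d+1},H^\cN)$ determines $\sigma^i$, and hence $b^i_{d+2}$. Thus $\kappa\le d+1$.

\subsection{Lower Bound for Depth $d\ge2$}

Take a chain $\cN=G_0\supsetneq\dots\supsetneq G_d=\{i\}$ of audiences, and put $G_{d+1}=\emptyset$. Let $V,B_1,\dots,B_d$ be independent fair bits. Let $B_{d+1}$ be $V$ flipped independently with probability $1/3$. For $1\le m\le d$, put
\[
U_m=\begin{cases}B_{m+1}&\text{if }B_m=1,\\ *&\text{if }B_m=0.\end{cases}
\]
The law of $(V,U_{m+1:d})$ given $U_{1:m}$ depends only on $U_m$.

At each time $m<d$, the owner of a channel with audience $G_m$ receives the signal $U_m$ and announces it on that channel. At time $d$, player $i$ receives $U_d$. All other signals and actions are constant. These are admissible signals of a finite game, because the recipient of $U_m$, $m\ge2$, has just seen the announcement of $U_{m-1}$. At time $d$ the public history is trivial, and the players of \emph{level} $m$, those in $G_m\setminus G_{m+1}$, know exactly $U_{1:m}$. Every level $0,\dots,d$ is nonempty.

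We claim that $b_k\equiv U_{r:d}$ for $1\le k\le d$, where $r=d-k+1$. For $k=1$, only player $i$ has information about $V$, and her three possible posteriors correspond to the three values of $U_d$. Suppose the claim holds for $k$. For a player $j$ of level $m$, $b^j_{k+1}$ is equivalent to the law of $(V,U_{r:d})$ given $U_{1:m}$. There are three cases.
\begin{itemize}
\item If $m\ge r$, then $b^j_{k+1}\equiv U_{r:m}$.
\item If $m=r-1\ge1$, then $b^j_{k+1}\equiv U_{r-1}$. Indeed, the probability that $U_r\ne*$ is $0$, $1$ or $1/2$ according as $U_{r-1}$ is $0$, $1$ or $*$.
\item If $m\le r-2$, then $b^j_{k+1}$ is constant, because $U_{1:m}$ is a function of $B_{1:r-1}$, which is independent of $(V,U_{r:d})$.
\end{itemize}
For $k<d$ this gives $b_{k+1}\equiv U_{r-1:d}$, which proves the claim.

The first case now gives $b^i_d\equiv U_{2:d}$ and $b^i_{d+1}\equiv U_{1:d}$. The variable $U_1$ determines $B_1$, which is independent of $U_{2:d}$. So the chain does not stop at order $d$, and $\kappa\ge d+1$.

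\subsection{Structures That Are Not Laminar}

Let $G$ and $G'$ cross. Neither is $\cN$, so both are audiences of channels. Choose $i\in G\setminus G'$ and $p\in G\cap G'$. Fix $q\ge2$. Let $V$ be a fair bit and let $U,U'$ be uniform on $\{0,\dots,q-1\}$, all independent. At time 1, the owners of the two channels receive $U$ and $U'$ and announce them to $G$ and $G'$, respectively.

Call $u$ and $u'$ \emph{adjacent} if $|u-u'|=1$ or $u=u'=q-1$. At time 2, player $p$ receives a signal $X$. If $U$ and $U'$ are adjacent, $X$ is $V$ flipped with probability $1/3$. Otherwise $X=*$. Everything else is constant, so the public history is trivial.

We claim that at time 2,
\[
b_{r+1}\equiv(X,\,U\wedge r,\,U'\wedge r),\qquad b^i_{r+1}\equiv U\wedge r\qquad(0\le r\le q-1).
\]
For $r=0$ this holds because only $p$ has information about $V$. Suppose it holds for some $r\le q-2$, and consider each player's conditional law of $(V,X,U\wedge r,U'\wedge r)$.

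Outside $G\cup G'$ this law is constant. Inside $G\cap G'$ it is a function of $(X,U\wedge r,U'\wedge r)$, since $X$ shows whether $U$ and $U'$ are adjacent. For a player in $G\setminus G'$ who sees $U=u$, it is equivalent to $u\wedge r$ together with the multiset $\{u'\wedge r: u'\text{ adjacent to }u\}$. For $u>r$ the multiset is $\{r,r\}$. For $u=r$ it is $\{r-1,r\}$ if $r\ge1$, and $\{0\}$ if $r=0$. Her belief of order $r+2$ is therefore equivalent to $U\wedge(r+1)$. The case of $G'\setminus G$ is symmetric, and the claim follows.

So the chain stops at no order $k\le q-1$. Since $q$ is arbitrary, $\kappa=\infty$.

\subsection{Proof of Corollary~\ref{cor:eq}}

Take one of the two examples above in which the chain does not stop at order $k$. In its last period, let each player $j$ choose reports $R^j_1,\dots,R^j_{k+1}$ on her private channel, where $R^j_l$ ranges over the finitely many values that $b^j_l$ takes in the example. Pay her the sum of the quadratic scores of $R^j_1$ as a forecast of $V$, and of $R^j_l$ as a forecast of $(V,R^{-j}_{l-1})$ for $l\ge2$. Also pay a bonus for each announcement that equals the announcer's signal, larger than the range of the total score.

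In every Nash equilibrium the announcements are truthful almost surely, since a player would gain by telling the truth from her first lie onward. The beliefs are then those of the example. The quadratic score is strictly proper, so induction on $l$ gives $R^j_l=b^j_l$. The last action of player $i$ therefore contains $b^i_{k+1}$, which is not a function of $b^i_k$ and the public history.

\section{Proof of Theorem~\ref{thm:pbe}}\label{app:pbe}

Given $\theta$, the updates define $Z^G_t$ as a function of $H^G_t$ at every feasible history. Carry out the three update steps with the interior history $I^K$ in place of $Z^{\downarrow K}$, starting from the law of $I^K_1$ given $v$. This defines distributions $\nu^K_t(\cdot|v,H^{K^+}_t)$ of $I^K_t$. By induction on $t$, their images under the map $I^K_t\mapsto Z^{\downarrow K}_t$ are the $\pi^K_t(\cdot|v)$. Give player $i$ the belief
\begin{equation}\label{eq:belief}
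\xi^i_t(v)\prod_{K\in\cB(i)}\nu^K_t(I^K_t\,|\,v,H^{K^+}_t).
\end{equation}
The interior histories of her branches are exactly the part of the history that she does not see.

Fix any history and any action of player $i$. Under~\eqref{eq:belief} and given $v$, her branches choose their actions independently. Of these actions she sees exactly the outputs. The likelihood of her new observation is thus the factor that multiplies $\xi^i_t(v)$ in~\eqref{eq:xi}. Suppose it is positive. Then, given $v$, the branches remain independent, and each is conditioned on its own output, as in step 2. The next signals in a branch $K$ depend only on $v$, on actions interior to $K$, and on actions seen by all of $K^+$, as in step 3. So Bayes' rule gives~\eqref{eq:belief} at time $t+1$. If the likelihood is zero, there is nothing to check.

Under~\eqref{eq:belief}, the law of $(W_t,A_t,O^i_{t+1})$ given her action is the one used in~\eqref{eq:fp}. It depends on her history only through $Z^{\uparrow i}_t$. Her next summary is $F^i_t(Z^{\uparrow i}_t,\theta_t(Z^\cN_t),O^i_{t+1})$, whether or not she follows the prescription. By backward induction, her optimal continuation reward after any history is $J^i_t(Z^{\uparrow i}_t)$, and her prescribed strategy attains it.

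\section{Proof of Lemma~\ref{lm:track}}\label{app:track}

Fix linear strategies of the players $-i$. Under any strategy of $i$, her observations and targets equal their values under her zero strategy plus linear functions of her own earlier actions. She can subtract these terms, so her information is that under the zero strategy, together with her own randomization. Hence $\Theta^i_t-\E[\Theta^i_t|H^i_t]$ does not depend on her strategy. Her expected loss is a constant plus
\[
\sum_t\E\big|A^i_t-\E[\Theta^i_t|H^i_t]\big|^2.
\]
She can make this sum zero one period at a time, because $\Theta^i_t$ does not depend on $A^i_t$. A linear profile is therefore an equilibrium if and only if $A^i_t=\E[\Theta^i_t|H^i_t]$ for all $i$ and $t$.

Given linear play before $t$, the right side maps tuples of linear functions of the $H^i_t$ to such tuples. It is a contraction in the norm $\max_i(\E|A^i_t|^2)^{1/2}$. Forward induction gives existence and uniqueness. The argument can start at any time, and it does not use independence across players.

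\section{Proof of Theorem~\ref{thm:lqg}}\label{app:lqg}

We regard centered Gaussian variables as vectors, with covariance as inner product. At a fixed time $t$, let $\cF^S$ be the span of the coordinates of $H^S_t$. The orthogonal projection $P_S$ onto $\cF^S$ is conditional expectation.

\subsection{Part (a)}

Fix a determinate linear equilibrium and a time $t$. Let $\cF$ be spanned by the coordinates of $V$ and of all the $H^i_t$. Let $\cU\subseteq\cF$ be spanned by the coordinates of $W_t$ and of all the $\hat W^S_t$. Let $\cU^S$ be spanned by those of $\hat W^K_t$ for $K\supseteq S$. By~\eqref{eq:proj},
\begin{equation}\label{eq:inv}
P_S\,\cU\subseteq\cU^S\subseteq\cU .
\end{equation}

Let $\mathsf R$ be the orthogonal map of $\cF$ that is the identity on $\cU$ and minus the identity on $\cU^\perp$. Each $P_i$ is self-adjoint and preserves $\cU$, so it commutes with $\mathsf R$. Hence $\mathsf R\cF^i=\cF^i$. Put $\tilde H^i=\mathsf RH^i_t$, coordinate by coordinate. Then $\tilde H^i$ and $H^i_t$ are linear functions of each other. Since $\mathsf R$ is orthogonal and fixes $W_t$,
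\[
\big(W_t,(\tilde H^i)_{i\in\cN}\big)\quad\text{and}\quad\big(W_t,(H^i_t)_{i\in\cN}\big)
\]
have the same law. Both are independent of later noise.

Later signals, and rewards from time $t$ on, depend on the past only through $W_t$. So describing the players' initial information by $\tilde H^i$ instead of $H^i_t$ gives the same continuation game. Let every player apply her original continuation strategy with $\tilde H^i$ in place of $H^i_t$. This is a linear equilibrium of the continuation game, and its play has the original distribution. Its action at time $t$ is $\mathsf RA_t$. Determinacy gives $\mathsf RA_t=A_t$. Thus the coordinates of $A^i_t$ lie in $\cU\cap\cF^i$, which is contained in $\cU^{\{i\}}$ by~\eqref{eq:inv}. This is the first assertion.

It follows that each coordinate of $W_{t+1}$ is an element of $\cU$ plus new independent noise. By~\eqref{eq:inv}, $P_SW_{t+1}$ is a linear function of $(\hat W^K_t)_{K\supseteq S}$. The new common observation $Y=(Y^G_{t+1})_{G\supseteq S}$ is a subvector of $W_{t+1}$. Gaussian conditioning gives a deterministic matrix $\mat J$ with
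\[
\hat W^S_{t+1}=P_SW_{t+1}+\mat J\,(Y-P_SY).
\]
For $S\ni i$, the right side is linear in $(\hat W^{\uparrow i}_t,O^i_{t+1})$. Also $\hat W^{\uparrow i}_1$ is linear in $O^i_1$.

There are $2^{N-1}$ sets $S\ni i$. In a laminar structure $H^S_t=H^G_t$, where $G$ is the smallest audience containing $S$, and at most $d+1$ audiences contain $i$.

\subsection{A Lower Bound on Memory}

\begin{lemma}\label{lm:mem}
Let $(\Gamma_1,\Gamma_2)$ be a nondegenerate Gaussian vector. Suppose that $H^i_s$ is a linear function of $\Gamma_1$, and that each $O^i_t$, $t>s$, is a linear function of $\Gamma_2$ and $A^i_{s:t-1}$. If some coordinates of $A^i_{s:T}$ form the vector $\mat K_1\Gamma_1+\mat K_2\Gamma_2$, then player $i$ needs memory at least $\operatorname{rank}\mat K_1$.
\end{lemma}
\begin{IEEEproof}
Suppose she plays with memory $m$. Composing the recursion gives continuous maps $f$, with values in $\R^m$, and $g$ such that $M_s=f(\Gamma_1)$ and
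\[
\mat K_1\Gamma_1+\mat K_2\Gamma_2=g(f(\Gamma_1),\Gamma_2)
\]
almost surely. By continuity and full support this identity holds everywhere. Setting $\Gamma_2=0$ shows that $f$ is injective on a complement of $\ker\mat K_1$. Invariance of domain gives $m\ge\operatorname{rank}\mat K_1$.
\end{IEEEproof}

\subsection{Part (b)}

There are crossing audiences $G,G'$ and a player $p\in G\cap G'$ who owns a channel with audience $G''\not\subseteq G\cap G'$. Suppose $G''$ crosses neither $G$ nor $G'$. It is then nested with both. It cannot lie inside both, or between them, so it contains both. After renaming, we are therefore in one of two cases.

\emph{Case A:} $G$ and $G'$ cross, and $p\in G\cap G'$ owns a channel with audience $G'$.

\emph{Case B:} $G$ and $G'$ cross, and $p\in G\cap G'$ owns a channel with audience $G''\supseteq G\cup G'$.

Choose $i\in G\setminus G'$ and $j\in G'\setminus G$. Put $q=\lfloor(T-1)/2\rfloor$, and assume $q\ge1$. For $1\le s\le q$, let $V,e_s,E_s$ be standard normal, and let the $\eta_s$ be centered normal with distinct variances $\sigma_s^2\in(0,1]$, all independent. Put $U_s=V+e_s$ and $U'_s=U_s+\eta_s$.

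We make a player \emph{announce} a linear function of her new observation by taking it as her target on the relevant channel. Unspecified signals and targets are zero. At time $s\le q$, the owner of a channel with audience $G$ receives $U_s$ and announces it there. At time $s+1$, player $p$ receives $\eta_s$.
\begin{itemize}
\item In Case A, $p$ then announces $U'_s$ to $G'$.
\item In Case B, the owner of a channel with audience $G'$ receives and announces $E_s$ at time $s$, and $p$ announces $C_s=U'_s+E_s$ to $G''$ at time $s+1$.
\end{itemize}
From time $q+2$ on, in Case A, $\cF^i$ is spanned by $U$ and $\cF^j$ by $U'$. In Case B, $\cF^i$ is spanned by $(U,C)$ and $\cF^j$ by $(U',E)$.

Choose distinct $\beta_1,\dots,\beta_q\in(0,1/2]$. At time $q+1+m$, for $1\le m\le q$, players $i$ and $j$ take actions $a^i_m,a^j_m$ on their private channels, with targets $V+\beta_ma^j_m$ and $\beta_ma^i_m$. Let $L$ be the restriction of $P_iP_j$ to $\cF^i$, and put $u=P_iV=\sum_sU_s/(q+1)$. Lemma~\ref{lm:track} gives
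\begin{equation}\label{eq:res}
a^i_m=(I-\beta_m^2L)^{-1}u .
\end{equation}

Let $\mathcal C$ be $\{0\}$ in Case A and the span of $C$ in Case B. The operator $L$ fixes $\mathcal C$, so it acts on $\cF^i/\mathcal C$, which has basis $U_1,\dots,U_q$. We show that $u$ is cyclic for this action. Put $w_s=1/(1+\sigma_s^2)$. Conditioning first on $V$ and $\cF^j$ gives
\[
P_jU_s=w_sU'_s+(1-w_s)P_jV .
\]
In Case A, $P_iU'_s=U_s$. In Case B, $P_iU'_s=w_sU_s+(1-w_s)C_s$. Moreover $V-u$ is independent of $(U,\eta,E)$, so $P_jV=P_ju$. Hence, modulo $\mathcal C$,
\[
LU_s=\delta_sU_s+(1-w_s)Lu,
\]
where $\delta_s=w_s$ in Case A and $\delta_s=w_s^2$ in Case B. The smallest $L$-invariant subspace of the quotient that contains $u$ also contains $Lu$. It is therefore invariant under the diagonal map $U_s\mapsto\delta_sU_s$. The $\delta_s$ are distinct and all coordinates of $u$ are nonzero, so by the Vandermonde determinant this subspace is the whole quotient.

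Suppose that $\sum_mc_ma^i_m=0$. By~\eqref{eq:res}, $\chi(L)u=0$ for the polynomial
\[
\chi(x)=\sum_mc_m\prod_{l\ne m}(1-\beta_l^2x).
\]
Its degree is less than $q$, so $\chi=0$ by cyclicity. Evaluating at $\beta_m^{-2}$ gives $c_m=0$. The $q$ actions are thus linearly independent. Apply Lemma~\ref{lm:mem} at time $q+2$, with $\Gamma_1=U$ in Case A, $\Gamma_1=(U,C)$ in Case B, and $\Gamma_2$ empty.

\section{Proof of Theorem~\ref{thm:corr} and Corollary~\ref{cor:net}}\label{app:corr}

Put $\lambda=1-\rho^2$. Identify $\R^t$ with the first $t$ coordinates of $\R^T$, and let $\one_t\in\R^t$ be the vector of ones.

\subsection{The Equilibrium Weights}

We show by induction that, for both players,
\begin{equation}\label{eq:form}
A^i_t=\zeta^i_t+\phi_t^\top X^i_{1:t}+(\text{a linear function of }A_{1:t-1}),
\end{equation}
where $\phi_t\in\R^t$ satisfies
\begin{equation}\label{eq:phi}
\phi_t=c_t(\one_t+\rho p_t),\qquad p_t=\mat M_t^{-1}\one_t,\qquad \mat M_t=\mat I+\lambda\sum_{r<t}\phi_r\phi_r^\top,\qquad c_t=\frac1{(1+\rho)\tau_t},
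\end{equation}
and $\tau_t\ge1+t$ is the posterior precision of $V$.

Let $\mat\Phi$ have rows $\phi_r^\top$, $r<t$, and let $j$ be the opponent of $i$. Write $e^j=\rho e^i+\sqrt\lambda\,\varepsilon$, with $\varepsilon$ standard normal and independent of $V$, $e^i$ and the taste shocks. By~\eqref{eq:form} at earlier times, the information of $i$ is equivalent to $(X^i_{1:t},\zeta^i_{1:t},D)$, where
\[
D=\mat\Phi X^j_{1:t}+\zeta^j_{1:t-1}-\rho\mat\Phi X^i_{1:t}=(1-\rho)V\mat\Phi\one_t+\sqrt\lambda\,\mat\Phi\varepsilon_{1:t}+\zeta^j_{1:t-1}.
\]
Given $V$, these three vectors are independent. Hence $\tau_t\ge1+t$ and
\[
\tau_t\,\E[V|H^i_t]=\one_t^\top X^i_{1:t}+(1-\rho)\one_t^\top\mat\Phi^\top(\mat I+\lambda\mat\Phi\mat\Phi^\top)^{-1}D .
\]
Now $D+\rho\mat\Phi X^i_{1:t}$ is a linear function of $A_{1:t-1}$, and $\mat\Phi^\top(\mat I+\lambda\mat\Phi\mat\Phi^\top)^{-1}\mat\Phi=(\mat I-\mat M_t^{-1})/\lambda$. So~\eqref{eq:form} holds with $\tau_t\phi_t=\one_t-\frac{\rho}{1+\rho}(\one_t-p_t)$, which is~\eqref{eq:phi}.

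The matrix $\mat M_t$ is the identity on coordinates $t,\dots,T$. So the $t$th coordinate of $\phi_t$ is $1/\tau_t$, and $\phi_1,\dots,\phi_t$ form a basis of $\R^t$. Since $\mat M_t\succeq\mat I$ and $|\rho|<1$,
\[
\alpha_t:=\phi_t^\top p_t=c_t\one_t^\top(\mat M_t^{-1}+\rho\mat M_t^{-2})\one_t>0 .
\]
If $\rho>0$, then also $\alpha_t\le t/\tau_t<1$.

\subsection{Cyclicity}

We claim that $\one_t$ is cyclic for $\mat M_{t+1}$ on $\R^t$. This is trivial for $t=1$. Suppose $\one_{t-1}$ is cyclic for $\mat M_t$ on $\R^{t-1}$. The eigenvalues there are then simple, and they exceed $1$ because $\phi_1,\dots,\phi_{t-1}$ form a basis. On $\R^t$, $\mat M_t$ has the one further eigenvalue $1$, whose eigenvector is the last coordinate vector. So $\one_t$ is cyclic for $\mat M_t$ on $\R^t$.

The same then holds for $\phi_t=c_t(\mat I+\rho\mat M_t^{-1})\one_t$, since the matrix in parentheses is invertible and commutes with $\mat M_t$. A subspace containing $\phi_t$ is invariant under $\mat M_t$ if and only if it is invariant under $\mat M_{t+1}=\mat M_t+\lambda\phi_t\phi_t^\top$. Thus $\phi_t$ is cyclic for $\mat M_{t+1}$.

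From $\mat M_{t+1}p_t=\one_t+\lambda\alpha_t\phi_t$ and~\eqref{eq:phi} we obtain
\[
(\mat M_{t+1}-z_t\mat I)\phi_t=c_t(\mat M_{t+1}+\rho\mat I)\one_t,\qquad z_t=\frac{\rho(1-\rho)\alpha_t}{\tau_t}<1 .
\]
The matrix on the left is invertible, so $\phi_t$ is a polynomial in $\mat M_{t+1}$ applied to $\one_t$. This proves the claim.

\subsection{Dependence of Later Actions on Earlier Signals}

Put $s=\lfloor(T+1)/2\rfloor$. Let $\Pi$ be the projection onto $\R^s$, and let $\mat M$ be the restriction of $\mat M_{s+1}$ to $\R^s$. For $t>s$, projecting the identity $\mat M_tp_t=\one_t$ and using~\eqref{eq:phi} gives
\[
\Pi\phi_t=c_t\Big[\one_s+\rho\mat M^{-1}\Big(\one_s-\lambda\sum_{r=s+1}^{t-1}(\phi_r^\top p_t)\,\Pi\phi_r\Big)\Big].
\]
Hence $\Pi\phi_{s+m}=\chi_m(\mat M^{-1})\one_s$, where, with $t=s+m$,
\[
\chi_m(x)=c_t\Big[1+\rho x\Big(1-\lambda\sum_{l=1}^{m-1}(\phi_{s+l}^\top p_t)\,\chi_l(x)\Big)\Big].
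\]
By the Sherman--Morrison formula,
\[
\phi_{t-1}^\top p_t=\frac{\alpha_{t-1}}{1+\lambda\phi_{t-1}^\top\mat M_{t-1}^{-1}\phi_{t-1}}>0 .
\]
Since $\rho\ne0$, $\chi_m$ has degree exactly $m$. The vector $\one_s$ is cyclic for $\mat M$, and so for $\mat M^{-1}$. Therefore $\Pi\phi_{s+1},\dots,\Pi\phi_{2s-1}$ are linearly independent.

Apply Lemma~\ref{lm:mem} with
\[
\Gamma_1=(X^i_{1:s},\zeta^i_{1:s},A^j_{1:s-1}),\qquad\Gamma_2=(X^i_{s+1:T},\zeta^i_{s+1:T},A^j_{s:T-1}).
\]
This vector is nondegenerate because, in chronological order, each coordinate contains a new independent noise. For $x\in\R^s$, evaluate the actions at $X^i_{1:s}=x$, $A^j_{1:s-1}=0$ and $\Gamma_2=0$, with $\zeta^i_{1:s}$ chosen, linearly in $x$, so that $A^i_{1:s}=0$. By~\eqref{eq:form}, for $t>s$ the action $A^i_t$ is $(\Pi\phi_t)^\top x$ plus a linear function of $A^i_{s+1:t-1}$. So the map $x\mapsto A^i_{s+1:2s-1}$ has rank $s-1=\lfloor(T-1)/2\rfloor$. This proves Theorem~\ref{thm:corr}.

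\subsection{Proof of Corollary~\ref{cor:net}}

Let $G$ and $G'$ cross, with $i\in G\setminus G'$, $j\in G'\setminus G$ and $p\in G\cap G'$. A player \emph{broadcasts} a number by playing it on all her non-private channels, after which each other player announces it on all of hers in the period when it first reaches her. By strong connectivity, everyone has seen it after $N-1$ periods. Give the channels three coordinates, so that three broadcasts do not interfere.

Use identical rounds of $2N+1$ periods. In each round let $u,w,\eta$ be new independent centered normal variables of variance $3/2$.
\begin{itemize}
\item In period 1, owners of channels with audiences $G$ and $G'$ receive and announce $V+u$ and $V+w$, respectively.
\item In period 2, player $p$ receives $\eta$ and broadcasts $C=u-w+\eta$.
\item In period $N+1$, players $i$ and $j$ receive standard normal taste shocks and broadcast actions with targets $V+\zeta^i$ and $V+\zeta^j$.
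\end{itemize}
All other signals and targets are zero. All repetitions have been seen by the end of the round.

The variables $u-C/3$ and $w+C/3$ have variance $1$ and correlation $1/2$, and they are independent of $C$. Apart from the values of $C$, which are irrelevant, players $i$ and $j$ thus have exactly the information of Section~\ref{sec:ex} with $\rho=1/2$. Their signals are $X^i=V+u-C/3$ and $X^j=V+w+C/3$. By Lemma~\ref{lm:track} they take the same actions.

If there are $R$ complete rounds, apply Lemma~\ref{lm:mem} at the end of round $\lfloor(R+1)/2\rfloor$. Let $\Gamma_1$ list $(X^i,C,\zeta^i,A^j)$ for the rounds up to that one, and let $\Gamma_2$ list them for the later rounds. The rank computation above gives memory at least $\lfloor(R-1)/2\rfloor$, where $R=\lfloor T/(2N+1)\rfloor$.

\end{document}
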